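\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[A closed-form full-spark Gabor window]
{A Closed-Form Full-Spark Gabor Window with Quantitative Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
For every $N\ge2$ we write down a window in $\Q(i)^N$ whose Gabor system is
full spark and phase retrievable, and whose normalized ambiguity function
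exceeds $1/(2N)$ in modulus everywhere.  This one window gives both parts of
a recent theorem of Li, with better bounds.  The proof is short and
self-contained.  The ambiguity bound comes from the triangle inequality for a
spike followed by a half interval, and full spark comes from reducing one
determinant coefficient modulo $N+1$.  As a supplement, a change of phases and
a classical estimate for theta sums give the optimal order $N^{-1/2}$ in every
dimension.
\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$ and $\omega=e^{2\pi i/N}$.  Vectors in $\C^N$ are indexed by
$\Z_N$, with representatives $0,\dots,N-1$.  Translations and modulations act by
\[
 (T_kf)(j)=f(j-k),\qquad (M_\ell f)(j)=\omega^{\ell j}f(j),
\]
and the Gabor system of a window $g$ is
$\mathcal G(g)=(M_\ell T_kg)_{(k,\ell)\in\Z_N^2}$.  We call it
\emph{full spark} when any $N$ of its members are linearly independent.  We
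call it \emph{phase retrievable} when every $x\in\C^N$ can be recovered, up to
a factor of modulus one, from the numbers
\[
 I_x(k,\ell)=|\ip{x}{M_\ell T_kg}|^2 .
\]
The ambiguity function of $g\ne0$ and its margin are
\begin{equation}
 A_g(k,\ell)=\ip{g}{M_\ell T_kg}
 =\sum_{j\in\Z_N}\overline{g(j)}\,\omega^{\ell j}g(j-k),
 \qquad
 \alpha(g)=\min_{k,\ell}\frac{|A_g(k,\ell)|}{\norm g_2^2}.
 \label{eq:ambiguity}
\end{equation}

Full-spark windows were shown to exist by Lawrence, Pfander and Walnut
\cite{LPW} for prime $N$, and by Malikiosis \cite{Malikiosis} for all $N$.  A
positive margin guarantees phase retrieval; see Bojarovska and Flinth
\cite[Theorem~2.2]{BF}.  F\"uhr and Oussa \cite{FO} asked for an explicit
window with both properties.  Li \cite[Theorem~1.1]{Li} gave two algebraic
families of such windows, with margins at least constant multiples of
$N^{-3/2}$ and $d_*(N)N^{-3/2}$, where $d_*(N)$ is the largest divisor of $N$
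not exceeding $\sqrt N$.  Each family starts from a modified Chu chirp, whose
ambiguity function is controlled through the spacing of roots of unity.  This
seed is then perturbed by a window of Malikiosis, and two field extensions of
large degree keep the Gabor determinants from vanishing.

Both of Li's bounds are smaller than $1/(2N)$.  It is therefore enough to
reach that margin, and this requires neither chirps nor any information about
the divisors of $N$.

\begin{theorem}[One window for both bounds]
\label{thm:main}
For $N\ge2$ and $0\le j<N$, put
\begin{equation}
 b_N(j)=
 \begin{cases}
  2N,&j=0,\\
  2,&0<j<N/2,\\
  1+i,&j=N/2,\\
  0,&j>N/2,
 \end{cases}
 \qquad\quad
 g_N(j)=b_N(j)+(N+1)^{j^2-N^2}.
 \label{eq:window}
\end{equation}
Then $\mathcal G(g_N)$ is full spark and phase retrievable, and
\[
 \alpha(g_N)>\frac1{2N}.
\]
In particular, for every $N\ge2$ the algebraic window $g_N$ satisfies
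\begin{equation}
 \alpha(g_N)\ge\frac{47}{162}N^{-3/2}
 \qquad\text{and}\qquad
 \alpha(g_N)\ge\frac{47}{648}\frac{d_*(N)}{N^{3/2}}.
 \label{eq:li}
\end{equation}
\end{theorem}

\begin{remark}[Relation to Li's theorem]
The inequalities \eqref{eq:li} are those of parts (1) and (2) of
\cite[Theorem~1.1]{Li}, where the second is stated for $N\ge25$.  Thus $g_N$
serves as both of the windows $H_N$ and $G_N$ required there.  Li's statement
also points to the estimates for the two Chu seeds used in its proof
\cite[Theorems~3.1 and~3.3]{Li}.  Those seeds do not occur here, so we neither
use nor reprove those estimates.
\end{remark}

Three ideas in the proof come from earlier work.  The plan of adding a small
full-spark vector to a seed with a good margin is Li's.  The exponents $j^2$
and the determinant monomial that they single out are due to Malikiosis.  His
theorem is quoted in \cite{Li}; we include a condensed form of his argument, so
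that our proof is complete without it.  Finally, a dominant spike followed by a
constant interval is the near-flat ptychographic mask of Preskitt and Saab
\cite[Proposition~2]{PS}.  For odd $N$, the seed $b_N$ is a multiple of one of
their masks, and its margin of order $N^{-1}$ is contained in their condition
number estimate.

We add two things.  The first is the entry $1+i$, which handles the shift
$k=N/2$ in even dimensions, where the ambiguity function of those masks
vanishes.  The second is the observation that the coefficient of Malikiosis'
monomial divides a power of $N$.  A congruence modulo $N+1$ then replaces both
field extensions, along with the unramified primes and Eisenstein's criterion
used to construct them.

Section~\ref{sec:regularization} treats the perturbation and the criterion for
phase retrieval.  Section~\ref{sec:construction} estimates the seed and
completes the proof of Theorem~\ref{thm:main}.
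Section~\ref{sec:consequences} is a supplement on stability and on the optimal
order of the margin.

\section{Rational regularization and the Fourier interface}
\label{sec:regularization}

For an $N$-element set $\Lambda\subset\Z_N^2$, let $D_\Lambda(z)$ be the
determinant with columns $M_\ell T_kz$, $(k,\ell)\in\Lambda$, in any order.  It
is a polynomial in $z_0,\dots,z_{N-1}$ over $\Z[\omega]$.  Give $z_j$ the
\emph{weight} $j^2$, and give a monomial the sum of the weights of its factors.

\begin{lemma}[The lightest monomial, after {\cite[Sections~3--4]{Malikiosis}}]
\label{lem:monomial}
The polynomial $D_\Lambda$ has exactly one monomial of least weight, and its
coefficient divides a power of $N$ in $\Z[\omega]$.
\end{lemma}

\begin{proof}
List $\Lambda$ as $(k_s,\ell_s)$, $0\le s<N$, with
$0\le k_0\le\dots\le k_{N-1}<N$.  Since
$M_\ell T_{k+a}=\omega^{a\ell}T_aM_\ell T_k$, translating $\Lambda$ by $(a,0)$
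multiplies $D_\Lambda$ by a unit of $\Z[\omega]$.  We may therefore take the
translate for which $\sum_s k_s$ is least.  Then
\[
 k_s\le s\qquad(0\le s<N).
\]
Indeed, if $k_s>s$, subtracting $s+1$ from every $k_t$ makes at most $s$ of
them negative.  After reduction modulo $N$, the sum has dropped by at least
$N(s+1)-Ns>0$.

In the expansion of the determinant, a permutation $\sigma$ takes from column
$s$ the entry $\omega^{\ell_s\sigma(s)}z_{y_s-k_s}$, where
$y_s\equiv\sigma(s)\pmod N$ and $k_s\le y_s<k_s+N$.  Its term has weight
\[
 E(y)=\sum_s(y_s-k_s)^2 .
\]
We minimize $E$ over all tuples of distinct nonnegative integers.  Call a
maximal interval of indices on which $k_s$ is constant a \emph{block}.
Permuting the $y_s$ within a block does not change $E$.  If $k_s<k_t$ and
$y_s>y_t$, exchanging $y_s$ and $y_t$ lowers $E$ by $2(k_t-k_s)(y_s-y_t)$.
Hence a minimizer is increasing once it is sorted within blocks.  It then has
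$y_s\ge s\ge k_s$, so minimality forces $y_s=s$.

Thus the minimizers are exactly the permutations of $(0,\dots,N-1)$ that
preserve every block.  Each such permutation $\sigma$ does give $y=\sigma$ in
the expansion, because $k_s=k_{\sigma(s)}\le\sigma(s)<N$.  The terms of least
weight therefore add up to the product of the diagonal block determinants,
\[
 c\prod_s z_{s-k_s},\qquad
 c=\prod_{\text{blocks }J}\det\bigl(\omega^{\ell_sj}\bigr)_{j,s\in J}.
\]
The rows of a block are consecutive, so by Vandermonde's formula $c$ is a power
of $\omega$ times a product of differences $\omega^{\ell_t}-\omega^{\ell_s}$
with $\ell_t\ne\ell_s$.  Each difference is nonzero and divides
$N=\prod_{a=1}^{N-1}(1-\omega^a)$.
\end{proof}

\begin{theorem}[Rational full-spark regularization]
\label{thm:regularization}
Let the coordinates of $b\in\C^N$ be algebraic integers, and put
\[
 g(j)=b(j)+(N+1)^{j^2-N^2},\qquad 0\le j<N.
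\]
Then $\mathcal G(g)$ is full spark.  If also $|b(j)|\le2N$ for all $j$, then
$|A_g-A_b|\le1$ on $\Z_N^2$.
\end{theorem}

\begin{proof}
Let $m=N+1$.  We have
\[
 m^{N^2}g(j)=m^{j^2}\bigl(1+m^{N^2-j^2}b(j)\bigr),
\]
and the last factor is $1$ modulo $m$ in the ring of algebraic integers.  If
the lightest monomial of $D_\Lambda$ has weight $w$ and coefficient $c$, it
follows that
\[
 D_\Lambda\bigl(m^{N^2}g\bigr)=m^w(c+m\gamma)
\]
for some algebraic integer $\gamma$.  If this were zero, $m$ would divide $c$,
and hence some power $N^r$.  But $N^r/(N+1)$ is rational and not an integer, so
it is not an algebraic integer.  This proves full spark.

For the last assertion, note that $|g(j)-b(j)|\le m^{1-2N}\le m^{-3}$.  Each of
the $N$ terms of the sum in \eqref{eq:ambiguity} therefore changes by at most
$(4N+1)m^{-3}\le4m^{-2}$, and $4N\le m^2$.
\end{proof}

The criterion for phase retrieval is standard \cite[Theorem~2.2]{BF}, and we
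recall its proof.

\begin{proposition}[Fourier transform of the intensities]
\label{prop:fourier}
For $x,g\in\C^N$ and $\mu,\nu\in\Z_N$,
\begin{equation}
 \sum_{k,\ell}I_x(k,\ell)\,\omega^{k\nu-\ell\mu}
 =N A_x(\mu,\nu)\overline{A_g(\mu,\nu)}.
 \label{eq:fourier}
\end{equation}
Hence $\mathcal G(g)$ is phase retrievable whenever $\alpha(g)>0$.
\end{proposition}

\begin{proof}
Write
$I_x(k,\ell)=\sum_{j,j'}\overline{x(j)}x(j')\,\omega^{\ell(j-j')}
g(j-k)\overline{g(j'-k)}$.
Summation over $\ell$ forces $j'=j-\mu$, and the substitution $k=j-n$ splits
what remains into the product in \eqref{eq:fourier}.  If $A_g$ has no zeros,
then $I_x$ determines $A_x$.  Fourier inversion in $\nu$ gives all the products
$\overline{x(j)}x(j-\mu)$, that is, the matrix $xx^*$.
\end{proof}

\section{A quantitative cyclic construction}
\label{sec:construction}

A spike at the origin contributes two cross terms to each ambiguity
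coefficient with $k\ne0$, one from position $k$ and one from position $-k$.
The seed is chosen so that they cannot cancel.

\begin{proposition}[Margin of the half-interval seed]
\label{prop:seed}
The vector $b_N$ in \eqref{eq:window} satisfies
\[
 \norm{b_N}_2^2=4N^2+2N-2,\qquad
 |A_{b_N}(k,\ell)|\ge2N+2\quad\text{for all }k,\ell.
\]
\end{proposition}

\begin{proof}
Write $b_N=Re_0+u$, where $R=2N$, $e_0$ is the unit vector at the origin, and
$u(0)=0$.  For either parity of $N$ we have $\norm u_2^2=2N-2$, which gives the
norm of $b_N$.  By \eqref{eq:ambiguity},
\begin{equation}
 A_{Re_0+u}(k,\ell)
 =R^2\mathbf 1_{k=0}
 +R\bigl[u(-k)+\omega^{k\ell}\,\overline{u(k)}\bigr]+A_u(k,\ell).
 \label{eq:expansion}
\end{equation}
The bracket vanishes for $k=0$ and has modulus $2$ for $k\ne0$.  Indeed, for
$k=N/2$ it equals $(1+i)\pm(1-i)$, which is $2$ or $2i$.  For any other
$k\ne0$, one of $u(k)$ and $u(-k)$ is zero and the other has modulus $2$.  So
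the sum of the first two terms in \eqref{eq:expansion} always has modulus at
least $2R=4N$.  The third has modulus at most $\norm u_2^2=2N-2$ by
Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The coordinates of $b_N$ are Gaussian integers of modulus at most $2N$.  By
Theorem~\ref{thm:regularization}, $\mathcal G(g_N)$ is full spark and
$|A_{g_N}-A_{b_N}|\le1$.  Since $\norm{g_N}_2^2=A_{g_N}(0,0)$,
Proposition~\ref{prop:seed} gives
\[
 \alpha(g_N)\ge\frac{2N+1}{4N^2+2N-1}>\frac1{2N}.
\]
Phase retrieval follows from Proposition~\ref{prop:fourier}, and \eqref{eq:li}
follows from $1\le d_*(N)\le\sqrt N$.
\end{proof}

\section{Stability and optimal-order consequences}
\label{sec:consequences}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Lifted stability}

\begin{corollary}[Inverse constant]
\label{cor:stability}
If the intensities are taken with the unit window $g=g_N/\norm{g_N}_2$, then
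\[
 \norm{xx^*-yy^*}_{\mathrm{HS}}\le2\sqrt N\,\norm{I_x-I_y}_2
 \qquad(x,y\in\C^N).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:fourier} and two applications of Parseval's identity,
\[
 \norm{I_x-I_y}_2^2=\sum_{\Z_N^2}|A_x-A_y|^2|A_g|^2
 \ge N\alpha(g)^2\norm{xx^*-yy^*}_{\mathrm{HS}}^2 .\qedhere
\]
\end{proof}

The corresponding constant for Li's universal window is $O(N)$
\cite[Remark~4.2]{Li}.  As in that paper, the estimate uses all $N^2$
intensities, and no conditioning of the individual bases in $\mathcal G(g_N)$
is asserted.

\subsection{The optimal order in every dimension}

Taking $x=g$ and $\mu=\nu=0$ in \eqref{eq:fourier} gives
$\sum|A_g|^2=N\norm g_2^4$, so $\alpha(g)\le N^{-1/2}$ for every window.  Zhu
and Wang \cite[Theorem~11]{ZW} reach this order for primes $N\ge5$ by adding a
spike to Alltop's cubic phase \cite{Alltop}.  Li \cite[Corollary~3.6]{Li}
extends it, with full spark, to products of boundedly many distinct such
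primes.  Cutting the cubic phase down to a half interval removes the
restriction on $N$.

We quote one result, a consequence of the approximate functional equation of
Hardy and Littlewood \cite[Theorems~2.128 and~2.17]{HL}: there is an absolute
constant $C_0$ such that, for $0<x<1$, $0\le\theta\le1$ and $M\ge1$,
\begin{equation}
 \Bigl|\sum_{1\le n\le M}e^{\pi i(xn^2+2\theta n)}\Bigr|
 \le x^{-1/2}\Bigl(\Bigl|\sum_{1\le n\le xM}
 e^{\pi i(n^2-2\theta n)/x}\Bigr|+C_0\Bigr).
 \label{eq:HL}
\end{equation}

\begin{theorem}[Optimal cyclic order]
\label{thm:optimal}
There is an absolute constant $c_0>0$ such that every $N\ge2$ admits an
algebraic window $g$ with $\mathcal G(g)$ full spark and phase retrievable and
with $\alpha(g)\ge c_0N^{-1/2}$.
\end{theorem}

\begin{proof}
We first recall how \eqref{eq:HL} bounds incomplete Gauss sums.  Put
\[
 B(a,q)=q^{-1/2}\sup_{\theta\in\mathbb R,\ M\le q}
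 \Bigl|\sum_{1\le n\le M}e^{\pi i(an^2/q+2\theta n)}\Bigr|.
\]
This depends only on $a$ modulo $q$, since $e^{\pi in^2}=e^{\pi in}$.  By
\eqref{eq:HL}, $B(a,q)\le B(q,a)+C_0a^{-1/2}$ for $0<a<q$.  When $a$ and $q$
are coprime, Euclid's algorithm ends at $B(0,1)=1$, and its remainders at least
halve every two steps.  Summing the errors gives $B(a,q)\le C$ with $C$
absolute.

Fix an integer $K\ge6C+6$.  If $N<K^2$, take $g=g_N$, whose margin exceeds
$1/(2K\sqrt N)$.  Otherwise let $p$ be the least prime above $N$, so that
$3<p<2N$ by Bertrand's postulate.  In the vector $u$ from the proof of
Proposition~\ref{prop:seed}, replace the entries with $0<j<N/2$ by
\[
 u(j)=2e^{2\pi ij^3/p}.
\]
This changes neither $\norm u_2$ nor the modulus of the bracket in
\eqref{eq:expansion}.

Represent a nonzero shift by an integer $k$ with $0<|k|\le N/2$.  If $j$ and
$j'$ lie in the support of $u$ and $j-j'\equiv k\pmod N$, then $j-j'=k$.  At
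most two terms of $A_u(k,\ell)$ involve the index $N/2$, and each has modulus
below $3$.  The others add up to
\[
 4\sum_j\exp\Bigl(2\pi i\Bigl(\frac{(j-k)^3-j^3}{p}
 +\frac{\ell j}{N}\Bigr)\Bigr),
\]
where $j$ runs over an interval of fewer than $p$ integers.  The phase is
quadratic in $j$, with leading coefficient $-3k/p$, and $p\nmid6k$.  Hence
\[
 |A_u(k,\ell)|\le4B(-6k,p)\sqrt p+6\le K\sqrt N\qquad(k\ne0).
\]

Take $R=\lceil K\sqrt N\rceil$ and $b=Re_0+u$, so that $2\sqrt N\le R\le N$.
By \eqref{eq:expansion}, $|A_b|\ge2R-R=R$ for $k\ne0$, and
$|A_b|\ge R^2-2N\ge R$ for $k=0$.  Theorem~\ref{thm:regularization} turns $b$
into a full-spark window $g$ with
\[
 \alpha(g)\ge\frac{R-1}{R^2+2N}\ge\frac1{3R}\ge\frac1{6K\sqrt N}.
\]
Proposition~\ref{prop:fourier} gives phase retrieval.
\end{proof}

The window of Theorem~\ref{thm:optimal} is explicit once the absolute constant
$K$ is fixed; we have not computed a numerical value for $K$.  The window
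\eqref{eq:window} involves no such constant.

\begin{thebibliography}{9}

\bibitem{Alltop}
W.~O. Alltop, Complex sequences with low periodic correlations,
\emph{IEEE Trans. Inform. Theory} 26 (1980), 350--354.

\bibitem{BF}
I.~Bojarovska and A.~Flinth, Phase retrieval from Gabor measurements,
\emph{J. Fourier Anal. Appl.} 22 (2016), 542--567.

\bibitem{FO}
H.~F\"uhr and V.~Oussa, Phase retrieval for nilpotent groups,
\emph{J. Fourier Anal. Appl.} 29 (2023), Article 47.

\bibitem{HL}
G.~H. Hardy and J.~E. Littlewood, Some problems of Diophantine approximation.
II.~The trigonometrical series associated with the elliptic
$\vartheta$-functions, \emph{Acta Math.} 37 (1914), 193--239.

\bibitem{LPW}
J.~Lawrence, G.~E. Pfander and D.~Walnut, Linear independence of Gabor systems
in finite dimensional vector spaces, \emph{J. Fourier Anal. Appl.} 11 (2005),
715--726.

\bibitem{Li}
D.~Li, Explicit full-spark Gabor windows with quantitative phase retrieval,
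arXiv:2609.09614, 2026.

\bibitem{Malikiosis}
R.-D. Malikiosis, A note on Gabor frames in finite dimensions,
\emph{Appl. Comput. Harmon. Anal.} 38 (2015), 318--330.

\bibitem{PS}
B.~Preskitt and R.~Saab, Admissible measurements and robust algorithms for
ptychography, arXiv:1910.03027, 2019.

\bibitem{ZW}
X.~Zhu and Y.~Wang, Uniformly stable minimal Weyl--Heisenberg measurements
approaching the SIC benchmark, arXiv:2608.11850, 2026.

\end{thebibliography}

\end{document}
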